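# Instance-Optimal Private Synthetic Data in Every Integral Probability Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, McMillan, Sivakumar and Talwar gave private estimators for the Wasserstein distance that compete with any algorithm told the density up to a factor of two. They asked which other private tasks admit instance-optimal algorithms. We study private synthetic data on a domain of size $N$, with the distance between input and output measured in an arbitrary integral probability metric.

For every such metric, we give one $\varepsilon$-differentially private algorithm that competes, on every distribution $P$, with the best private algorithm that knows $P$ *exactly*. With $n$ records the competitive ratio is $O(\varepsilon^{-1}\log^3 n\,\log(Nn))$. This ratio does not depend on the number of test functions, and it is optimal for pure differential privacy up to powers of $\log n$. We characterize the resulting error by the hereditary discrepancy of about $\varepsilon n$ random records.

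For estimating the population itself, the same algorithm matches, up to polylogarithmic factors, every achievable error bound that is concave in $P$. In contrast, the factor-of-two benchmark cannot be met within polylogarithmic factors for Euclidean means, even without privacy. Our results are information-theoretic.

## 1 Introduction

A private synthetic data algorithm replaces a sensitive dataset with an artificial one that resembles it. Resemblance is usually measured by an *integral probability metric* (IPM),
$$\|\mu-\nu\|=\sup_{f\in\mathcal F}|\mu(f)-\nu(f)|,$$
where $\mathcal F$ is a class of test functions. Examples include the Wasserstein, sliced Wasserstein, total variation and Kolmogorov distances, maximum mean discrepancy, and the error of any workload of linear queries in any norm.

Worst-case rates for these metrics can be very pessimistic. Data may lie near a curve, fall into a few clusters, or make many test functions nearly equal. A designer who knew the data distribution could exploit such structure. We ask how much that knowledge is worth.

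Feldman, McMillan, Sivakumar and Talwar [FMST24] considered this question for estimating a distribution $P$ in the Wasserstein distance. They begin with an ideal notion of instance optimality, in which one algorithm must do nearly as well on every $P$ as any algorithm designed for $P$. They discard it because the competitor can simply output $P$. Instead they require the competitor to be accurate throughout the neighborhood
$$\mathcal N(P)=\{Q:\ P/2\le Q\le 2P\},$$
and they match this benchmark up to polylogarithmic factors. Their proofs rest on closed formulas for the Wasserstein distance on lines and trees. A general IPM has no such formula.

We show that the neighborhood benchmark does not extend to general IPMs. For synthetic data, however, a stronger guarantee holds for all of them. Here the target is the empirical distribution of the sample, so a competitor that outputs $P$ pays the full sampling error. The best competitor can do far better than that. In the Kolmogorov distance, for example, it has error $\mathrm{polylog}(n)/n$ rather than $1/\sqrt n$. The ideal notion is therefore meaningful for synthetic data, and we prove that it is achievable.

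### 1.1 Our Results

Fix an IPM on a domain of size $N$, and let $\varepsilon\in(0,1]$. Write $\hat D$ for the empirical distribution of a dataset $D$, and define
$$\mathrm{OPT}_m(P)=\inf_{M}\ \mathbb E_{Z\sim P^m}\|M(Z)-\hat Z\|.$$
The infimum is over all $(1,\frac1{20n})$-differentially private algorithms, which may depend on $P$. In the theorems below,
$$m=\Theta\!\left(\frac{\varepsilon n}{\log^2 n\,\log(Nn)}\right)$$
is the integer fixed in (2), and we assume $m\ge2$. Theorems 1.1–1.3 concern the same algorithm.

**Theorem 1.1 (Ideal instance optimality).** *There is an $\varepsilon$-DP algorithm that maps $n$ records $D$ to $n$ synthetic records $D^{\rm syn}$ with the following guarantee. For every $P$, with probability at least $0.75$ over $D\sim P^n$ and the algorithm,*
$$\|\hat D^{\rm syn}-\hat D\|\ \le\ O(\log n)\cdot \mathrm{OPT}_m(P)\ \le\ O\!\left(\frac{\log^3 n\,\log(Nn)}{\varepsilon}\right)\cdot\mathrm{OPT}_n(P).$$

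For constant $\varepsilon$, exact knowledge of $P$ is thus worth only a polylogarithmic factor, and so is unlimited public data from $P$. There is no additive error and no dependence on $|\mathcal F|$. The algorithm is purely private, although its competitor need not be. The theorem follows from a guarantee that holds for every individual dataset (Theorem 5.1).

Next we identify the rate. For a dataset $Z=(z_1,\dots,z_m)$, let
$$\mathrm{herdisc}(Z)=\max_{\substack{W\subseteq[m]\\ |W|\text{ even}}}\ \min_{\substack{\chi\in\{\pm1\}^W\\ \sum_i\chi_i=0}}\Big\|\sum_{i\in W}\chi_i\delta_{z_i}\Big\|,$$
and let $H_m(P)=\mathbb E_{Z\sim P^m}\mathrm{herdisc}(Z)$.

**Theorem 1.2 (The rate).** *For every $P$, we have $\mathrm{OPT}_m(P)=\Omega\big(H_m(P)/(m\log n)\big)$. With probability at least $0.75$, the algorithm has error $O(\log^5 n)\cdot H_m(P)/m$.*

Two special cases show the range of this formula.

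- **Wasserstein distance.** The hereditary discrepancy is at most the length of any tree connecting the sample, because an even set of vertices can be paired along edge-disjoint paths of the tree. On a tree metric whose edge $e$ has length $r_e$ and mass $p_e$ below it, this gives $H_m(P)/m\le\sum_e r_e\min\{p_e,1-p_e,1/m\}$. Up to logarithmic factors, this is the privacy term of [FMST24].
- **Maximum error of $k$ bounded queries.** Pairing the records and using random signs gives $H_m(P)=O(\sqrt{m\log 2k})$. Up to powers of $\log n$, this yields the worst-case square-root rate for pure privacy recently proved by Fitzsimons [Fit26].

We then return to estimating $P$ itself.

**Theorem 1.3 (Informal population result).** *Let $M$ be any private estimator whose sample size or privacy parameter is smaller than ours by a suitable polylogarithmic factor. Suppose that on every distribution $Q$ its expected error is at most $\phi(Q)$, where $\phi$ is concave. Then for every $P$, with probability at least $0.75$,*
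$$\|\hat D^{\rm syn}-P\|\le O(\log n)\cdot\phi(P).$$

Many familiar instance-dependent bounds are concave. These include the tree formula above, $\sum_x\sqrt{P(x)/n}$, and the quantities $\sqrt{\operatorname{tr}\Sigma_P}$ and $\operatorname{tr}\Sigma_P^{1/2}$, where $\Sigma_P$ is the covariance.

Our last result shows the limits of these guarantees.

**Theorem 1.4 (Informal lower bounds).**

1. *For pure differential privacy, the dependence on $\log N$ and $\varepsilon$ in both bounds of Theorem 1.1 is optimal.*
2. *There are Euclidean IPMs for which every estimator of $P$, private or not, loses a factor $2^{\Omega(\sqrt{\log N})}$ against the benchmark of [FMST24]. This holds even if the estimator has $2^{\Omega(\sqrt{\log N})}$ samples and the benchmark has none.*

Our algorithm takes exponential time. We do not know which powers of $\log n$ are necessary, or whether approximate privacy can avoid the factor $1/\varepsilon$ in the second bound of Theorem 1.1.

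### 1.2 Techniques

We do not try to learn $P$ or to identify the best competitor. Instead we show that the existence of a good competitor forces the data to have a short description, and we search for that description privately.

**From privacy to compression.** Run the competitor on a random subsample $S$ of the data, and consider the posterior mean of $S$ given the output. Accuracy implies that $S$ is close to this posterior mean in the IPM. Privacy implies that the posterior mean weights all records equally up to a constant factor. So a bounded reweighting of the *whole* dataset is close to a sparse measure. We subtract this reweighting and repeat. The remainder shrinks geometrically in every coordinate, so the errors form a geometric series. By conditioning on the part of $S$ outside a set $W$, we obtain the same conclusion for every subset $W$, with a number of atoms proportional to $|W|$.

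**From compression to privacy.** We score a candidate output by the number of records that must be changed to make it accurate. One use of the exponential mechanism over sparse measures may get a constant fraction of the records wrong. However, the incorrect records form a subset of a compressible dataset, and so do the missing ones. The correction therefore has a shorter description than the original data, and we can select it more accurately. After $O(\log n)$ rounds only a negligible number of records remain wrong.

**Lower bounds.** Both constructions use polynomials over finite fields. In the Euclidean one, a record is the restriction of a polynomial to a random line. A line is a good sampler, so reweighting the distribution barely moves its mean. Yet each record reveals very little about the polynomial.

## 2 Preliminaries

The domain $\mathcal X$ has $N$ elements, and $\|\cdot\|$ is a seminorm on the signed measures on $\mathcal X$ of total mass zero. By duality, these seminorms are exactly the IPMs. Logarithms are natural unless indicated otherwise, and $c,C$ denote absolute constants.

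For $D=(x_1,\dots,x_n)$ and $W\subseteq[n]$, write
$$D_W=\sum_{i\in W}\delta_{x_i},\qquad \hat D=D_{[n]}/n,\qquad \operatorname{diam}(D)=\max_{i,j}\|\delta_{x_i}-\delta_{x_j}\|.$$
We write $\hat P_t$ for the empirical distribution of $t$ independent samples from $P$. The Hamming distance from $D$ to a dataset, or to a set of datasets, is $d(D,\cdot)$. Competing algorithms may output any signed measure of mass one.

### 2.1 Differential Privacy

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in B]\le e^\varepsilon\Pr[M(D')\in B]+\delta$ for all events $B$ whenever $d(D,D')\le1$. It is $\varepsilon$-DP if this holds with $\delta=0$. We use post-processing, basic composition and group privacy [DR14].

If $M$ is $(1,\delta)$-DP with $\delta\le1/20$, then for neighboring inputs
$$\mathrm{TV}(M(D),M(D'))\le 1-e^{-1}+\delta/e\le 2/3.\tag{1}$$

**Lemma 2.1 (Exponential mechanism [MT07]).** *Let $\mathcal C$ be finite, and let $u(y,D)$ be scores for $y\in\mathcal C$ that change by at most $1$ between neighboring datasets. There is an $\varepsilon_0$-DP algorithm that, with probability at least $1-\beta_0$, returns $y$ with*
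$$u(y,D)\le\min_{y'}u(y',D)+\frac2{\varepsilon_0}\log\frac{|\mathcal C|}{\beta_0}.$$

## 3 On Instance Optimality

Throughout, $n$ is the size of our algorithm's input. A *reference algorithm* is a $(1,\delta)$-DP algorithm with $\delta=1/(20n)$. Imposing stronger privacy on it can only increase the benchmarks below.

We will compete with a reference algorithm that knows even more than $P$. It knows the entire dataset, and only has to protect which records were subsampled.

**Definition 3.1.** For $D\in\mathcal X^n$ and $m\le n$, let $Z$ consist of $m$ records drawn from $D$ without replacement. Define
$$\mathrm{opt}_m(D)=\inf_M\mathbb E\|M(Z)-\hat Z\|,$$
where the infimum is over reference algorithms, which may depend on $D$.

**Lemma 3.2.** *For all $P$ and $m\le n$,*
$$\mathbb E_{D\sim P^n}\,\mathrm{opt}_m(D)\le\mathrm{OPT}_m(P)\le\frac nm\,\mathrm{OPT}_n(P).$$

*Proof.* If $D\sim P^n$, then $Z\sim P^m$. Using the same $M$ for every $D$ gives the first inequality.

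For the second, let $M$ take $n$ records. Given $Z\sim P^m$, draw fresh samples $Z'\sim P^{n-m}$ and output $\big(nM(Z,Z')-Z'_{[n-m]}\big)/m$. This is a reference algorithm, and its expected error is $n/m$ times that of $M$. ∎

For population estimation, the benchmark of [FMST24] is
$$\mathcal R(P)=\inf_M\sup_{Q\in\mathcal N(P)}\mathbb E_{Z\sim Q^{n'}}\|M(Z)-Q\|,$$
where $M$ ranges over private estimators with a given sample size $n'$. A nonnegative concave function satisfies $\phi(Q)\le2\phi(P)$ for $Q\in\mathcal N(P)$, since $P$ is the average of $Q$ and another distribution. So matching $\mathcal R$ implies matching every achievable concave bound. Theorems 1.3 and 1.4 show that this consequence holds for every IPM, although matching $\mathcal R$ itself can be impossible.

## 4 Additional Related Work

**Instance optimality.** The closest work is [FMST24], discussed above. Asi and Duchi [AD20], Huang, Liang and Yi [HLY21], and Dick, Kulesza, Sun and Suresh [DKSS23] study benchmarks defined by nearby datasets, mainly for scalar statistics and Euclidean means. Our scores have the inverse-sensitivity form studied in [AD20].

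For a single count, Ghosh, Roughgarden and Sundararajan [GRS09] found a mechanism that is exactly optimal for every prior after post-processing. Brenner and Nissim [BN10] showed that this already fails for histograms. Theorem 1.1 gives an approximate form of universal optimality for all linear workloads, all norms and all i.i.d. priors.

**Optimal query release.** In the geometric line of work [HT10, NTZ13, Nik15, BBNS19, ENU20], an instance is a workload, and the error is measured on a worst-case dataset. Muthukrishnan and Nikolov [MN12] showed that hereditary discrepancy lower bounds this error. The lower bound in Theorem 1.2 is an average-case version of their argument. Data-dependent guarantees are known for relative error on finite workloads [GGK+25], and the value of public data is studied in [BCM+20]. To our knowledge, no earlier result competes with a distribution-specific algorithm in an arbitrary norm.

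**Small summaries.** Selecting a small summary with the exponential mechanism goes back to Blum, Ligett and Roth [BLR13]; see also [FFKN09]. The improved worst-case rate for pure privacy is due to [Fit26], and Zou [Zou26] obtained a polynomial-time version up to logarithmic factors. Comparing a private algorithm's posterior with its prior is also the basis of the generalization analysis in [JLN+20]. The halving and partial coloring arguments in Section 5.4 are classical [Mat99].

**Wasserstein synthetic data.** Worst-case rates appear in [BSV22, HVZ23], and rates that adapt to intrinsic dimension appear in [He26, ZAYA26].

## 5 Instance-Optimal Synthetic Data

Let $C_0$ be a sufficiently large absolute constant. Given $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, set
$$K=\left\lceil \frac{C_0\log^2 n\,\log(Nn/\beta)}{\varepsilon}\right\rceil,\qquad m=\left\lfloor\frac n{4K}\right\rfloor.\tag{2}$$
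The statements in the introduction use $\beta=1/20$.

**Theorem 5.1.** *Suppose $m\ge2$. There is an $\varepsilon$-DP algorithm such that for every $D\in\mathcal X^n$, with probability at least $1-\beta$,*
$$\|\hat D^{\rm syn}-\hat D\|\le C\log n\cdot\mathrm{opt}_m(D).$$

Theorem 1.1 follows from this theorem, Lemma 3.2 and Markov's inequality. The proof passes through a quantity that makes no reference to privacy. We show in Section 5.2 that it lower bounds the benchmark, and in Section 5.3 that it can be achieved.

### 5.1 Preliminaries on Compression

Let $R=\lceil72\log n\rceil+1$. A *grid measure* is a nonnegative measure on $\mathcal X$ whose weights are multiples of $1/n$.

**Definition 5.2.** For an integer $1\le K\le n/2$, the *compression radius* $\rho_K(D)$ is the least $\alpha\ge0$ with the following two properties.

- **(a)** For every $W\subseteq[n]$, there is a grid measure $\sigma$ of mass $|W|$ with at most $R(1+|W|/K)$ atoms such that $\|D_W-\sigma\|\le\alpha$.
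- **(b)** Whenever $|W|=|W'|\le K$, we have $\|D_W-D_{W'}\|\le\alpha$.

Taking singletons in (b), and a single atom in (a), shows that
$$\operatorname{diam}(D)\le\rho_K(D)\le n\operatorname{diam}(D).\tag{3}$$

### 5.2 The Target Estimation Rate

**Theorem 5.3.** *If $1\le m\le n/(4K)$, then every $D\in\mathcal X^n$ satisfies $\rho_K(D)\le48\,n\cdot\mathrm{opt}_m(D)$.*

Fix $D$ and a reference algorithm $M$ with finite expected error. Let $S$ be a uniformly random $m$-subset of $[n]$, and let $Z$ list its records in random order. Put
$$Y=mM(Z),\qquad h=\mathbb E\|Y-D_S\|,\qquad p=\frac mn\le\frac1{4K}.$$
The map $S\mapsto Y$ is $(1,\delta)$-DP with respect to exchanging one element of $S$. It suffices to show that $\rho_K(D)\le48h/p$. We begin with property (b).

**Lemma 5.4.** *If $|W|=|W'|\le K$, then $\|D_W-D_{W'}\|\le6h/p$. In particular, $\operatorname{diam}(D)\le6h/p$.*

*Proof.* We may assume that $W$ and $W'$ are disjoint. Match their elements into pairs $(i_l,j_l)$, and let $U=W\cup W'$. The events $\{S\cap U=\{u\}\}$ for $u\in U$ are disjoint, and each has probability at least $p(1-2Kp)\ge p/2$.

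The conditional law of $S\setminus U$ is the same under each of these events. By (1), we can couple the experiments for $u=i_l$ and $u=j_l$ so that $S\setminus U$ always agrees and $Y$ agrees with probability at least $1/3$. The two conditional expected errors therefore sum to at least $\|\delta_{x_{i_l}}-\delta_{x_{j_l}}\|/3$. Summing over the pairs gives
$$h\ge\frac p6\sum_l\|\delta_{x_{i_l}}-\delta_{x_{j_l}}\|\ge\frac p6\|D_W-D_{W'}\|.\qquad∎$$

The next lemma is the main step. It approximates a bounded reweighting of any subset by a sparse measure.

**Lemma 5.5.** *For every nonempty $W\subseteq[n]$, there are weights $v\in[1/36,1]^W$, a set $T\subseteq W$ with $|T|\le1+|W|/K$, and $\lambda>0$ such that $\lambda|T|=\sum_iv_i$ and*
$$\Big\|\sum_{i\in W}v_i\delta_{x_i}-\lambda D_T\Big\|\le\frac hp.$$

*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by $Y$ and $S\setminus W$. Then $s=|S\cap W|$ is $\mathcal G$-measurable. For $i\in W$, let $\pi_i=\Pr[i\in S\mid\mathcal G]$. The average of the $\pi_i$ is $\bar\pi=s/|W|$, and $\mathbb E\bar\pi=p$. Define
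$$\Delta=\Big\|D_{S\cap W}-\sum_{i\in W}\pi_i\delta_{x_i}\Big\|=\big\|D_S-\mathbb E[D_S\mid\mathcal G]\big\|.$$
Since $Y$ is $\mathcal G$-measurable, the triangle inequality and Jensen's inequality give $\mathbb E\Delta\le2h$.

Let $\Pr^*$ be the probability measure with density $\bar\pi/p$ with respect to the original one. Under $\Pr^*$ we have $s\ge1$ almost surely. We bound the probabilities of three bad events.

*The error is large.* We have $\mathbb E^*[\Delta/\bar\pi]\le2h/p$. Hence $\Pr^*[\Delta/\bar\pi>6h/p]\le1/3$.

*The support is large.* We have
$$\mathbb E^*[s-1]=\frac{\mathbb E[s(s-1)]}{\mathbb Es}=\frac{(|W|-1)(m-1)}{n-1}\le\frac{|W|}{4K}.$$
Hence $\Pr^*[s>1+|W|/K]\le1/4$.

*The posterior is uneven.* For $i,j\in W$, the transposition of $i$ and $j$ is a bijection from the $m$-sets containing $i$ to those containing $j$. It fixes $S\setminus W$ and exchanges at most one element. So for every $B\in\mathcal G$, privacy gives
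$$\mathbb E[\pi_i\mathbf 1_B]\le e\,\mathbb E[\pi_j\mathbf 1_B]+\delta p.\tag{4}$$
Take $B=\{\pi_i>6\bar\pi\}$ and average (4) over $j$. This gives $6\Pr^*[B]\le e\Pr^*[B]+\delta$, so $\Pr^*[B]\le\delta$.

Next take $B=\{\pi_j<\bar\pi/6\}$ and average (4) over $i$. This gives $\Pr^*[B]\le(e/6)\Pr^*[B]+\delta$, so $\Pr^*[B]\le2\delta$.

By a union bound, some $\pi_i$ lies outside $[\bar\pi/6,6\bar\pi]$ with $\Pr^*$-probability at most $3\delta n=3/20$.

Since $1/3+1/4+3/20<1$, there is an outcome with $s\ge1$ that avoids all three events. For this outcome, take $T=S\cap W$, $\lambda=1/(6\bar\pi)$ and $v_i=\lambda\pi_i$. ∎

*Proof of Theorem 5.3.* By Lemma 5.4, only property (a) remains. Fix a nonempty $W$ and put $\theta=71/72$. We construct vectors $w^r\in[0,\theta^r]^W$, starting from $w^0=\mathbf 1$.

Given $w^r$, let $W_r=\{i:w_i^r>\theta^r/2\}$. Apply Lemma 5.5 to $W_r$, obtaining $v^r$, $T_r$ and $\lambda_r$. Extend $v^r$ by zero outside $W_r$. If $W_r$ is empty, take $v^r=0$ and $T_r=\varnothing$. Set
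$$w^{r+1}=w^r-\tfrac12\theta^rv^r.$$
On $W_r$ we have $0\le w_i^{r+1}\le\theta^r(1-1/72)$. Outside $W_r$ we have $w_i^{r+1}=w_i^r\le\theta^r/2$. Thus $w^{r+1}\in[0,\theta^{r+1}]^W$.

After $R-1$ steps,
$$D_W=\sum_{r=0}^{R-2}\tfrac12\theta^r\sum_iv_i^r\delta_{x_i}+\sum_iw_i^{R-1}\delta_{x_i},$$
and the last sum has mass at most $n\theta^{R-1}\le1$. We make three changes to this expression, each of which preserves its mass.

1. Replace each $\sum_iv_i^r\delta_{x_i}$ by $\lambda_rD_{T_r}$. This costs at most $\sum_r\frac12\theta^rh/p\le36h/p$.
2. Move the last sum onto a single record. This costs at most $\operatorname{diam}(D)$.
3. Round all weights down to multiples of $1/n$, and put the excess on one existing atom. There are at most $n$ atoms, so this also costs at most $\operatorname{diam}(D)$.

The result is a grid measure with at most $R(1+|W|/K)$ atoms. By Lemma 5.4, its distance from $D_W$ is at most $48h/p$. ∎

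### 5.3 An $\varepsilon$-DP Synthetic Data Algorithm

**Theorem 5.6.** *Let $K$ be an integer with $C_0\varepsilon^{-1}\log^2n\,\log(Nn/\beta)\le K\le n/2$. Algorithm 1 is $\varepsilon$-DP. For every $D$, with probability at least $1-\beta$, it satisfies*
$$\|\hat D^{\rm syn}-\hat D\|\le C\log n\cdot\rho_K(D)/n.$$

Theorem 5.1 is the combination of Theorems 5.3 and 5.6. The algorithm uses the following objects, none of which depends on its input.

*Scales.* Let $\bar\rho(D)$ be $\rho_K(D)$ rounded up to an integer power of two, with zero left unchanged. Let $\alpha_1<\alpha_2<\cdots$ be the values that $\bar\rho$ takes on $\mathcal X^n$. The diameter takes at most $N^2$ values, so by (3) there are at most $N^2(\log_2n+2)$ scales. Let $\mathcal H_\alpha=\{D'\in\mathcal X^n:\rho_K(D')\le\alpha\}$.

*Corrections.* Let $J=\lceil\log_2(n/K)\rceil$ and $t_j=2^{J-j}K$, so that $t_0\ge n$ and $t_J=K$. Let $\Sigma_j$ be the set of differences $\sigma-\sigma'$, where $\sigma$ and $\sigma'$ are grid measures of equal mass at most $n$, each with at most $5Rt_j/K$ atoms. Listing locations and weights gives
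$$\log|\Sigma_j|\le\frac{10Rt_j}K\log\big(N(n^2+1)\big).\tag{5}$$

**Algorithm 1.** The input is $D\in\mathcal X^n$. Every selection uses Lemma 2.1 with $\varepsilon_0=\varepsilon/(J+1)$.

1. Select a scale $\alpha=\alpha_l$ using the score
$$u_l(D)=\max\Big\{d(D,\mathcal H_{\alpha_l})-\tfrac K{16},\ \ \tfrac K{16}-d(D,\mathcal H_{\alpha_{l-1}})\Big\}.$$
For $l=1$, omit the second term.
2. For a signed measure $y$ of mass $n$, define
$$\mathcal E_j(y)=\{D'\in\mathcal H_\alpha:\ \|D'_{[n]}-y\|\le2j\alpha\}.$$
Let $D^0$ be the lexicographically first dataset in $\mathcal H_\alpha$, and set $y_0=D^0_{[n]}$.
3. For $j=1,\dots,J$, select $y_j$ from the candidates $y\in y_{j-1}+\Sigma_j$ with $\mathcal E_j(y)\ne\varnothing$, using the score $d(D,\mathcal E_j(y))$.
4. Output the lexicographically first dataset in $\mathcal E_J(y_J)$.

*Proof of Theorem 5.6.* The candidate set in round $j$ contains $y_{j-1}$, so the algorithm is well defined.

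**Privacy.** Given the earlier selections, neither the candidate set nor the sets $\mathcal E_j(y)$ depend on $D$. The distance to a fixed set has sensitivity one, so every score has sensitivity one. Composing the $J+1$ selections gives $\varepsilon$-DP.

**Accuracy.** Apply Lemma 2.1 with $\beta_0=\beta/(J+1)$. Recall that $J$ and $R$ are $O(\log n)$. By (5), the bound on the number of scales, and the choice of $K$, the following holds with probability at least $1-\beta$. The score selected in Step 1 exceeds the minimum by less than $K/16$, and the score selected in each round $j$ exceeds the minimum by at most $t_j/2$. We work on this event.

The first $l$ with $d(D,\mathcal H_{\alpha_l})\le K/16$ has $u_l(D)\le0$. So the selected $l$ has $u_l(D)<K/16$. This has two consequences.

- There is a dataset $D^*\in\mathcal H_\alpha$ with $d(D,D^*)<K/8$.
- Either $l=1$ or $D\notin\mathcal H_{\alpha_{l-1}}$. Since $\bar\rho(D)$ is itself a scale, in both cases $\alpha\le\bar\rho(D)\le2\rho_K(D)$.

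We now show by induction that
$$d(D,\mathcal E_j(y_j))\le t_j.\tag{6}$$
For $j=0$ this holds because $t_0\ge n$. Suppose that $D'\in\mathcal E_{j-1}(y_{j-1})$ satisfies $d(D,D')\le t_{j-1}$. Let $W$ be the set of positions where $D^*$ and $D'$ differ. Then $|W|\le t_{j-1}+K/8\le4t_j$.

Both $D^*$ and $D'$ lie in $\mathcal H_\alpha$. Property (a) therefore gives grid measures $\sigma$ and $\sigma'$ of mass $|W|$, within distance $\alpha$ of $D^*_W$ and $D'_W$ respectively. Each has at most $5Rt_j/K$ atoms. For $y=y_{j-1}+\sigma-\sigma'$,
$$\|D^*_{[n]}-y\|\le\|D'_{[n]}-y_{j-1}\|+\|D^*_W-\sigma\|+\|D'_W-\sigma'\|\le2j\alpha.$$
So $y$ is a candidate, and its score is at most $d(D,D^*)<K/8$. The selected score is at most $K/8+t_j/2\le t_j$, which proves (6).

Finally, take $D'\in\mathcal E_J(y_J)$ with $d(D,D')\le K$, and let $W$ be the set of positions where $D$ and $D'$ differ. Since $2K\le n$, there is a set $W'$ of the same size disjoint from $W$. We have $D_{W'}=D'_{W'}$, so property (b) for both datasets gives
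$$\|D_{[n]}-D'_{[n]}\|\le\|D_W-D_{W'}\|+\|D'_{W'}-D'_W\|\le\rho_K(D)+\alpha.$$
Both $D'$ and the output lie in $\mathcal E_J(y_J)$. Therefore
$$\|D^{\rm syn}_{[n]}-D_{[n]}\|\le4J\alpha+\alpha+\rho_K(D)\le(8J+3)\,\rho_K(D).\qquad∎$$

### 5.4 Characterizing the Target Rate by Discrepancy

**Theorem 5.7.** *Let $2\le m\le n/2$ and $D\in\mathcal X^n$. Let $H=\mathbb E\,\mathrm{herdisc}(Z)$, where $Z$ consists of $m$ records drawn from $D$ without replacement. Then*
$$\frac c{\log n}\cdot\frac Hm\ \le\ \mathrm{opt}_m(D)\ \le\ C\log^4n\cdot\frac Hm.$$

The expectation of $H$ over $D\sim P^n$ is $H_m(P)$. Theorem 1.2 therefore follows from this theorem, Lemma 3.2, Theorem 5.1 and Markov's inequality.

*Proof.* **Lower bound.** Fix a reference algorithm, and define $S$ and $Y$ as in Section 5.2. Generate $S$ by choosing a uniform set $U$ of size $2m$ and then a uniform half of $U$. Condition on $U$, and let $h_U=\mathbb E[\|Y-D_S\|\mid U]$.

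Let $W\subseteq U$ be a union of $t\ge1$ disjoint pairs. Let $\mathcal G$ be generated by $Y$, by $S\setminus W$, and by the number of elements of $S$ in each pair. Let $S'$ be a conditionally independent copy of $S$ given $\mathcal G$. Since $(S',Y)$ has the same law as $(S,Y)$, we have $\mathbb E\|D_S-D_{S'}\|\le2h_U$.

A given pair has exactly one element in $S$ with probability at least $1/2$. Conditioned on this event, its two elements are equally likely to be the one in $S$. By (1), any guess based on $\mathcal G$ is then wrong with probability at least $1/6$. The set $S'$ provides such a guess, so $S$ and $S'$ differ on at least $t/12$ pairs in expectation. Hence they differ on at least $t/24$ pairs with probability at least $1/24$.

Some outcome in this last event has $\|D_S-D_{S'}\|\le48h_U$. In that outcome, $\mathbf 1_S-\mathbf 1_{S'}$ gives opposite signs to the two elements of at least $t/24$ pairs and vanishes elsewhere. Repeating on the uncolored pairs produces a balanced coloring of $W$ in $O(\log n)$ rounds. Every even subset of $U$ therefore has discrepancy at most $Ch_U\log n$. Since $S\subseteq U$, averaging over $U$ gives $H\le C\log n\cdot\mathbb E\|Y-D_S\|$, as required.

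**Upper bound.** We first claim that every dataset $Z$ satisfies
$$\rho_{K}(Z)\le2K\,\mathrm{herdisc}(Z)\tag{7}$$
for every admissible $K$. Property (b) holds because $\operatorname{diam}(Z)\le\mathrm{herdisc}(Z)$.

For property (a), start with the records of $W$, each of weight one. At step $j\ge0$, set one record aside if the number of remaining records is odd. Take a balanced coloring of the others with minimum discrepancy, keep one color class, and double its weights. This changes the measure by at most $2^j\,\mathrm{herdisc}(Z)$. After $\lceil\log_2K\rceil$ steps, the total change is at most $2K\,\mathrm{herdisc}(Z)$ and at most $|W|/K+\lceil\log_2K\rceil$ atoms remain. This proves (7).

We now construct a reference algorithm for $D$. Take its domain to be the set of records of $D$, which has size at most $n$. With $m$ records, privacy parameter $1$ and failure probability $n^{-3}$, Theorem 5.6 calls for a parameter $K'=O(\log^3n)$.

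If $m\ge2K'$, run Algorithm 1 with these parameters. By (7), its expected error is at most
$$C\log^4n\cdot H/m+n^{-3}\operatorname{diam}(D).$$
Any two fixed records both appear in $Z$ with probability at least $n^{-2}$. Thus $\operatorname{diam}(D)\le n^2H$, and the second term is at most $H/m$.

If $m<2K'$, output $\hat D$. The expected error is at most $\mathbb E\|\delta_{Z_1}-\delta_{Z_2}\|\le H\le2K'H/m$. ∎

## 6 Estimating the Population

We now prove the formal version of Theorem 1.3. Let $m\ge2$ be as in (2), with $\beta=1/20$.

**Theorem 6.1.** *Let $M$ be an $(\varepsilon',\delta')$-DP estimator that takes $n'\le n$ samples, where*
$$\varepsilon'\le1,\qquad\varepsilon'n'\le m/3,\qquad\delta'\le1/(100n^2).$$
*Let $r(Q)=\mathbb E_{Z\sim Q^{n'}}\|M(Z)-Q\|$. For every $P$, with probability at least $0.75$ over $D\sim P^n$ and Algorithm 1,*
$$\|\hat D^{\rm syn}-P\|\le40\,\mathbb E\,r(\hat P_{2n})+C\log n\cdot\mathbb E\,r(\hat P_m).$$

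If $r\le\phi$ and $\phi$ is concave, Jensen's inequality bounds both expectations by $\phi(P)$. This gives Theorem 1.3. The bound also shows that the algorithm competes with the minimax estimator for the support of $P$, without being told that support.

*Proof.* We bound the sampling error and the privacy error separately.

**Sampling error.** Let $\hat P_{2n}$ be formed from $X_1,\dots,X_{2n}$. A sample from it is specified by $n'\le n$ random indices, so some set $U$ of $n$ indices is never used. Condition on the indices, on the points outside $U$, and on the coins of $M$. The points in $U$ are still independent samples from $P$. Write $\hat P_n$ for their empirical distribution.

Under this conditioning, the error of $M$ is $\frac12\|z-\hat P_n\|$ for a fixed signed measure $z$ of mass one. By the triangle inequality and Jensen's inequality, $\mathbb E\|\hat P_n-P\|\le2\,\mathbb E\|\hat P_n-z\|$. Hence
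$$\mathbb E\|\hat D-P\|\le4\,\mathbb E\,r(\hat P_{2n}).\tag{8}$$

**Privacy error.** Define $M'$ on $Z\in\mathcal X^m$ by drawing $n'$ samples from $\hat Z$ and running $M$. We check that $M'$ is a reference algorithm.

Let $Z$ and $Z'$ differ in their first record, and fix an event. Let $p_Z$ and $p_{Z'}$ be its probabilities under $M'(Z)$ and $M'(Z')$. Let $p_0$ be its probability when all $n'$ samples are drawn from the other $m-1$ records. The first record is drawn $B\sim\mathrm{Bin}(n',1/m)$ times, and $B\le n$. Conditioning on the positions of these draws and applying group privacy gives
$$p_Z\le\mathbb E[e^{\varepsilon'B}]\,(p_0+n\delta'),\qquad p_{Z'}\ge\mathbb E[e^{-\varepsilon'B}]\,p_0-n\delta'.$$
Here $\mathbb E e^{\varepsilon'B}\le e^{2\varepsilon'n'/m}\le e^{2/3}$, and $\mathbb Ee^{-\varepsilon'B}\ge e^{-1/3}$ by Jensen's inequality. It follows that $p_Z\le e\,p_{Z'}+5n\delta'$, where $5n\delta'\le1/(20n)$.

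On $Z\sim P^m$, the expected error of $M'$ is $\mathbb E\,r(\hat P_m)$. Lemma 3.2 now gives
$$\mathbb E\,\mathrm{opt}_m(D)\le\mathbb E\,r(\hat P_m).\tag{9}$$

Apply Markov's inequality to (8) and (9), each with failure probability $1/10$. Together with Theorem 5.1 and the triangle inequality, this proves the result. ∎

## 7 Limits of Instance Optimality

### 7.1 The Dependence on the Domain Size and Privacy

**Theorem 7.1.** *Let $\varepsilon\in(0,1]$, let $q$ be a prime with $\max\{n^2,e^8\}\le q\le e^{\varepsilon n}$, and let $N=q^2$. There are an IPM on $N$ points and a family of distributions with the following properties.*

1. *Every $P$ in the family has $\mathrm{OPT}_{m'}(P)\le12\varepsilon n/(m'\log N)$ for all $m'\le n$.*
2. *For every $\varepsilon$-DP algorithm $\mathcal A$, some $P$ in the family has $\Pr_{D\sim P^n}[\|\mathcal A(D)-\hat D\|\ge1/4]>1/4$.*

The ratio against $\mathrm{OPT}_{m'}$ is therefore at least $m'\log N/(48\varepsilon n)$. For $m'=n$ this is $\Omega(\varepsilon^{-1}\log N)$. Likewise, a ratio of $O(\log n)$ requires $m'=O(\varepsilon n\log n/\log N)$.

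*Proof.* Let $\mathcal X=\mathbb F_q^2$ and $s=\lceil(\varepsilon n+2)/\log q\rceil$. Our assumptions give $s\le3\varepsilon n/\log q\le n/2$. For each polynomial $g$ of degree less than $s$, let $f_g$ be the indicator of its graph, and let $P_g$ be uniform on that graph. The test functions are the $f_g$. Two distinct graphs share at most $s-1$ points.

For the first property, consider the algorithm that always outputs $P_g$. It makes no error on $f_g$. For $g'\ne g$,
$$P_g(f_{g'})\le s/q,\qquad\hat Z(f_{g'})\le(s-1+X)/m',$$
where $X$ is the number of pairs of equal records in $Z$. Since $\mathbb EX\le n^2/(2q)\le1/2$, the expected error is at most $2s/m'\le12\varepsilon n/(m'\log N)$.

For the second property we use a packing argument. Suppose that for every $g$, the algorithm has error less than $1/4$ with probability at least $3/4$. A sample from $P_g^n$ has distinct records with probability at least $1/2$. So there is a dataset $D^g$ of distinct points on the graph of $g$ on which $\mathcal A$ succeeds with probability at least $1/4$.

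Testing with $f_g$ shows that $\|\hat D^g-\hat D^{g'}\|\ge1-s/n\ge1/2$ for $g\ne g'$. The $q^s$ sets of successful outputs are thus disjoint. By group privacy, each has probability at least $e^{-\varepsilon n}/4$ on any fixed input. But $q^se^{-\varepsilon n}/4\ge e^2/4>1$, which is a contradiction. ∎

### 7.2 The Neighborhood Benchmark for Euclidean Means

Call an IPM *Euclidean* if $\|\mu\|=\|\sum_x\mu(x)\varphi(x)\|_2$ for some feature map $\varphi$. These are the maximum mean discrepancies.

**Theorem 7.2.** *For every integer $s\ge2$, there are a Euclidean IPM on $N=2^{s(3s+1)}$ points and a family of distributions with the following properties.*

1. *Every $P$ in the family satisfies $\|Q-P\|\le2^{-s/2}$ for all $Q\in\mathcal N(P)$. Hence $\mathcal R(P)\le2^{-s/2}$, even with no samples.*
2. *Every estimator with $n<2^s/(s+1)$ samples has error at least $1/2$, with probability at least $1-2^{-s}$, on some $P$ in the family.*

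*Proof.* Let $q=2^s$. A record is a triple $(a,b,g)$, where $a,b\in\mathbb F_q^s$ and $g$ is a univariate polynomial of degree at most $s$. Writing $e_{(z,v)}$ for the standard basis of $\mathbb R^{\mathbb F_q^s\times\mathbb F_q}$, define
$$\varphi(a,b,g)=q^{s/2}\cdot\frac1q\sum_{t\in\mathbb F_q}e_{(a+tb,\ g(t))}.$$
For a multilinear polynomial $F$ in $s$ variables, let $P_F$ choose $a$ and $b$ independently and uniformly, and set $g(t)=F(a+tb)$.

For the first property, fix a unit vector $w$. The points $a+tb$ are uniform and pairwise independent. So under $P_F$,
$$\operatorname{Var}\langle w,\varphi\rangle\le\frac{q^s}q\cdot q^{-s}\sum_zw_{(z,F(z))}^2\le\frac1q.$$
If $Q\in\mathcal N(P_F)$, then $dQ/dP_F-1$ has mean zero and absolute value at most one. By the Cauchy–Schwarz inequality, the means of $\langle w,\varphi\rangle$ under $Q$ and $P_F$ differ by at most $q^{-1/2}$. Taking the supremum over $w$ proves the property.

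For the second property, the mean of $\varphi$ under $P_F$ is $q^{-s/2}\sum_ze_{(z,F(z))}$. By the Schwartz–Zippel lemma, distinct polynomials $F$ and $F'$ agree on at most a fraction $s/q\le1/2$ of the points. Therefore $\|P_F-P_{F'}\|\ge1$.

Now choose $F$ uniformly at random. It has $2^s$ coefficients, and each sample reveals $s+1$ linear functions of them. If $n(s+1)<2^s$, the posterior is uniform on at least $q$ polynomials. An estimate can be at distance less than $1/2$ from at most one of the corresponding distributions. It therefore succeeds with probability at most $1/q$ on average over $F$, and hence for some fixed $F$. ∎

## References

[AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[BBNS19] J. Błasiok, M. Bun, A. Nikolov and T. Steinke. Towards instance-optimal private query release. SODA 2019.

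[BCM+20] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman and Z. S. Wu. Private query release assisted by public data. ICML 2020.

[BLR13] A. Blum, K. Ligett and A. Roth. A learning theory approach to noninteractive database privacy. J. ACM, 2013.

[BN10] H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.

[BSV22] M. Boedihardjo, T. Strohmer and R. Vershynin. Private measures, random walks, and synthetic data. arXiv:2204.09167.

[DKSS23] T. Dick, A. Kulesza, Z. Sun and A. T. Suresh. Subset-based instance optimality in private estimation. ICML 2023.

[DR14] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[ENU20] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[FFKN09] D. Feldman, A. Fiat, H. Kaplan and K. Nissim. Private coresets. STOC 2009.

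[Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[FMST24] V. Feldman, A. McMillan, S. Sivakumar and K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

[GGK+25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.

[GRS09] A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[He26] Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624.

[HLY21] Z. Huang, Y. Liang and K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[HVZ23] Y. He, R. Vershynin and Y. Zhu. Algorithmically effective differentially private synthetic data. arXiv:2302.05552.

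[JLN+20] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020.

[Mat99] J. Matoušek. *Geometric Discrepancy.* Springer, 1999.

[MN12] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[Nik15] A. Nikolov. An improved private mechanism for small databases. arXiv:1505.00244.

[NTZ13] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

[ZAYA26] R. Zare Moayedi, A. R. Asadi, M. H. Yassaee and G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363.

[Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
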